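# Narrow belief networks need no spare units to simulate sum-product networks and branching programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep Belief Networks, Minimal Width, Sum-Product Networks, Threshold Networks

## Abstract

Deep Belief Networks (DBN) with $n$ visible units and $n$ units per layer are universal approximators when their depth is exponential. We show that, at the same width, polynomial depth is enough for large classes of structured targets. Every smooth and decomposable sum-product network is approximated arbitrarily well at a depth polynomial in its size. Markov chains that update one bit at a time, in a fixed order and with small programs, are simulated within total variation $\varepsilon$ at a depth polynomial in their size, their length and $1/\varepsilon$. The proofs replace spare units by unoccupied faces of the hypercube. The same method evaluates any branching program of size $S$ with $O(nS^2)$ layers of $n$ threshold units. It also shows that the least depth at which such layers compute all Boolean functions of $n$ variables is $(1+o(1))2^n/n^3$.

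## 1 Introduction

Deep Belief Networks (Hinton *et al.*, 2006) generate a binary vector by passing a random state through a stack of sigmoidal layers. Sutskever and Hinton (2008) proved that about $3\cdot 2^n$ layers of width $n+1$ approximate every distribution on $n$ bits. Le Roux and Bengio (2010) removed the extra unit and, for $n$ a power of two, lowered the depth to about $2^n/n$. They also showed that $2^{n-1}+1$ layers of width $n$ compute every Boolean function. These constructions have been refined by Montúfar and Ay (2011), Montúfar (2014), Merkh and Montúfar (2022) and Smirnov (2026). For $n\ge 7$, no narrower DBN is universal (Montúfar and Morton, 2012).

Le Roux and Bengio end their paper by asking what such networks can represent with a limited number of parameters, and how they compare with other architectures. Montúfar and Morton (2012) identified several families within reach of a small DBN of width $n$. These include certain distributions of small support, partition models, tree models and mixtures of $n+1$ product distributions. To our knowledge, no polynomial depth bound has been published even for mixtures of $n^2$ product distributions.

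The obstacle is memory. When the target has nearly $n$ bits of entropy, the sample occupies the whole layer, and no unit is free to hold a latent variable or an intermediate result. A classifier meets the same problem in its first layer.

We show that, for samplers that can be conditioned on a prefix and for classifiers that do not modify their input, $k$ spare bits can be removed at the price of a factor $O(n2^k)$ in depth. This applies to computations made of the "sharing layers" of section 3.2. The main results, all at width exactly $n$, are:

- Every smooth and decomposable sum-product network with $s$ nodes of fan-in two is approximated arbitrarily well at depth $O(n^3s^6)$. For a mixture of $s$ product distributions, depth $O(ns)$ suffices. These depths depend neither on the accuracy nor on the parameter values.
- A sequence of $T$ updates of prescribed single bits, each computed by a program with $S$ nodes, is simulated within total variation $\varepsilon$ at depth $O(T^2S^2/\varepsilon)$.
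- Every branching program with $S$ nodes is computed exactly by a threshold network of depth $O(nS^2)$. At width $n-1$ and for large $n$, some formulas of polynomial size cannot be computed at any depth.
- The least depth at which threshold networks compute all Boolean functions is $(1+o(1))2^n/n^3$, to be compared with $2^{n-1}+1$.

Vardi *et al.* (2022) trade width for depth in ReLU networks, where a real activation can store many bits. Binary units cannot, which brings our problem closer to catalytic computation (Buhrman *et al.*, 2014), ancilla-free circuits (Bravyi *et al.*, 2022) and in-place computation (Cook *et al.*, 2025). Those models allow $O(\log n)$ clean bits or general reversible gates, and neither is given here.

## 2 Deep Belief Nets

A DBN of width $n$ and *depth* $L$ has layers $\mathbf h^0=\mathbf x,\mathbf h^1,\dots,\mathbf h^{L+1}$ in $\{0,1\}^n$. The top two form a Restricted Boltzmann Machine (RBM). For $i<L$, the units of $\mathbf h^i$ are independent given $\mathbf h^{i+1}$, with

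$$P(\mathbf h^i_j=1\mid \mathbf h^{i+1})=\mathrm{sigm}\Big(b^i_j+\sum_m W^i_{jm}\mathbf h^{i+1}_m\Big),\qquad \mathrm{sigm}(a)=\frac1{1+e^{-a}}. \tag{1}$$

Let $\mathcal D(n,L)$ be the closure of the set of distributions of $\mathbf x$. Its elements are approximated arbitrarily well, in total variation and in Kullback-Leibler divergence, by a network of fixed size. In the limit a layer can copy its input, so $\mathcal D(n,L)$ grows with $L$. We only use the top RBM to produce the vector $0^n$, which it does with zero weights and very negative biases.

A *face* of $\{0,1\}^n$ is obtained by fixing some coordinates. We write $[u]$ for the face of vectors with prefix $u$, $p(u)$ for its probability, and $p(\cdot\mid u)$ for the conditional distribution of the remaining bits. The indicator of a condition is $\mathbf 1[\cdot]$, addition modulo 2 is $\oplus$, and $\log$ is in base 2.

## 3 Deep Belief Networks without spare units

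### 3.1 Overview

Vectors with a common prefix do not need to store it. If they are moved to a larger, unoccupied face, some of their coordinates become free. We use this as follows:

- Keep all the mass that has not been placed yet on $0^n$, in the spirit of Sutskever and Hinton (2008).
- Cut the half cube $[1]$ into small faces. Generate the content of each one inside $[01]$, then move it to its final position.
- Repeat within the half cube $[0]$.

The free region is halved each time, and so is the work that remains. There are fewer than $n$ stages.

### 3.2 Using faces for sharing

A *rule* is a function $\pi(x)$ which is a constant in $[0,1]$, or $\mathrm{sigm}(A(x))$, or $\mathbf 1[A(x)>0]$, where $A$ is affine.

In a *sharing layer*, each unit $i$ is either idle or is given a rule $\pi_i$ and a face $C_i$ on which $x_i$ is constant. On input $x$, the units with $x\in C_i$ change their bit independently, with probability $\pi_i(x)$. All other bits are copied. The layer is *deterministic* if all its rules have the form $\mathbf 1[A(x)>0]$. A *program* is a sequence of sharing layers.

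The next lemma extends the weights of Theorems 1 and 2 of Le Roux and Bengio (2010) from vertices and edges to arbitrary faces.

**Lemma 1.** *Every sharing layer is a limit of layers of the form (1). Every deterministic sharing layer is a layer of threshold units.*

*Proof.* An idle unit receives the input $w(2x_i-1)$, with $w$ large. For any other unit we may assume by symmetry that $x_i=0$ on $C_i$. Let $\delta(x)\le n-1$ count the other fixed coordinates of $C_i$ on which $x$ has the wrong value. This is an affine function. Give unit $i$ the input

$$A(x)+w\,\big(nx_i-\delta(x)\big).$$

The factor multiplying $w$ is zero on $C_i$. It is at most $-1$ if $x_i=0$ and $x\notin C_i$, and at least $1$ if $x_i=1$. For large $w$, a threshold unit thus applies the rule $\mathbf 1[A>0]$. As $w\to\infty$, a sigmoidal unit applies the rule $\mathrm{sigm}(A)$. Every rule is, on the cube, a limit of rules of this last kind. □

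A distribution generated from $0^n$ by a program of $L$ layers therefore belongs to $\mathcal D(n,L)$. Two operations will be used throughout.

- **Overwriting.** One deterministic layer can replace chosen coordinates by constants for all vectors in a face $C$, leaving the other vectors unchanged. If bit $i$ is to become $c$, use the rule $1$ on $C\cap\{x_i\ne c\}$, or leave the unit idle if this set is empty.
- **Running inside a face.** A program on $n-|u|$ bits can be applied to the vectors of $[u]$, leaving the others unchanged. Add the prefix $u$ to each of its faces.

It is often easier to describe a computation by a flowchart. A *machine* of size $S$ is an acyclic graph with $S$ nodes, one of them initial, acting on a tape $y\in\{0,1\}^m$. There are three kinds of nodes:

- a *test* goes to one successor with probability $\pi(y)$, where $\pi$ is a rule, and otherwise to another;
- a *write* sets a given cell to a given value and goes to its successor;
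- a *halting node* carries a label in $\{0,1\}$, which is $0$ when the machine is used as a sampler.

**Lemma 2.** *Consider a machine of size $S$ on $m$ cells and let $k=\lceil\log S\rceil+1$. A program of at most $3S$ layers on $k+m$ bits takes $(0^k,y)$ to $(0^{k-1}c,y')$, where $(c,y')$ is distributed as the final label and tape of the machine started on $y$.*

*Proof.* Discard unreachable nodes. Name the others by words of $k-1$ bits, the initial node being $0^{k-1}$. The prefix $v0$ means that the machine is at node $v$. We treat the nodes in topological order.

For a test, flip bit $k$ on $[v0]$ with probability $\pi(y)$, then overwrite $v0$ and $v1$ by the prefixes of the two successors. For a write, overwrite the prefix and the cell together. For a halting node with label $c$, overwrite the prefix by $0^{k-1}c$. This last prefix is not disturbed later, since the initial node is treated first. □

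Note that $2^k<4S$.

### 3.3 Single pass

We can now remove the $k$ additional bits.

**Theorem 1.** *Let $p$ be a distribution on $\{0,1\}^n$. Suppose that, for every prefix $u$ with $p(u)>0$, a program of at most $L$ layers on $k+n-|u|$ bits takes the zero vector to $(0^k,Y)$ with $Y\sim p(\cdot\mid u)$. Then*

$$p\in\mathcal D\big(n,\;n2^{k+1}(L+2)\big).$$

*Proof.* Let $J=\max(n-k-1,0)$. We build a program on $n$ bits in stages $j=0,\dots,J-1$. Before stage $j$, the following will hold:

> Every $x\notin[0^j]$ has probability $p(x)$, and all the remaining mass is on $0^n$.

This is true for $j=0$. During stage $j$ the workspace is the face $Z=[0^{j+1}1]$, which initially carries no mass. Take in turn each prefix $u=0^j1v$ with $v\in\{0,1\}^{k+1}$ and $p(u)>0$, and proceed as follows.

1. Let $\mu$ be the current mass of $0^n$. It includes the mass of all the prefixes not yet treated, so $\mu\ge p(u)$. Flip bit $j+2$ of the vector $0^n$ with probability $p(u)/\mu$. This puts mass $p(u)$ on the vertex of $Z$ whose free coordinates are zero.
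2. The face $Z$ has $n-j-2=k+n-|u|$ free coordinates. Run the program for $u$ inside it.
3. Overwrite the prefix $0^{j+1}10^k$ by $u$.

After these $L+2$ layers, each $x\in[u]$ has probability $p(x)$ and $Z$ is empty again. The mass placed earlier lies outside $Z\cup\{0^n\}$ and has not moved. Once all $v$ have been treated, the invariant holds for $j+1$.

At the end only the face $[0^J]$ remains, and it has at most $2^{k+1}$ vertices. Follow a Gray code of this face from $0^n$, as in Le Roux and Bengio (2010). At each vertex $x$, one layer leaves mass $p(x)$ behind and passes the rest to the next vertex.

The total number of layers is at most $J2^{k+1}(L+2)+2^{k+1}$, and $J\le n-1$. □

For example, let $p$ be a mixture of $s$ product distributions. Its conditionals have the same form, and each is generated with $k=2$. For every component, move its weight from the zero vector into $[10]$, draw all the bits there in one layer, and overwrite the prefix by $01$. Finally overwrite $01$ by $00$. Thus $L=3s+1$, and **every mixture of $s$ product distributions is in $\mathcal D(n,O(ns))$.**

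### 3.4 Latent variables

Call a machine *ordered* if, along every path from its initial node to a halting node, it writes cells $1,\dots,n$ once each and in this order. It may keep a hidden state in its nodes and read what it has already written. A hidden Markov model with $q$ states and binary observations is an ordered machine of size $O(nq^2)$.

A *sum-product network* (Poon and Domingos, 2011) is an acyclic graph in which each node $v$ carries a distribution $p_v$ on a nonempty set of variables, its *scope*. We use the smooth, decomposable and normalized form with fan-in two:

- a leaf is a distribution on one variable;
- a sum node is a convex combination of two children with the same scope;
- a product node is the product of two children with disjoint scopes.

The network represents the distribution of its root, whose scope is $\{1,\dots,n\}$.

**Theorem 2.**

1. *A distribution generated from $0^n$ by an ordered machine of size $S$ is in $\mathcal D(n,O(nS^2))$.*
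2. *A distribution represented by a sum-product network with $s$ nodes is in $\mathcal D(n,O(n^3s^6))$.*

*Proof.* By Lemma 2 and Theorem 1, if every $p(\cdot\mid u)$ is generated from the zero tape by a machine of size $S'$, then $p\in\mathcal D(n,O(nS'^2))$.

*Part 1.* Consider the node entered just after the prefix is written. Given that the prefix is $u$, this node has some distribution, which can be sampled with at most $S$ tests having constant rules. From that node we continue with the original machine, substituting $u$ in its rules. Hence $S'\le 2S$.

*Part 2.* We first condition on $u$. Remove the nodes that give probability zero to the values fixed by $u$, and those whose scope is entirely fixed. The conditional distribution of a remaining product node is the product of those of its remaining children. That of a sum node is a convex combination of those of its remaining children. After identifying each node that has only one child with that child, we obtain a sum-product network for $p(\cdot\mid u)$ with at most $s$ nodes.

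It remains to sample such a network with a machine of size $O(ns^3)$. The usual top-down sampler needs a stack of pending nodes. As is common for in-place algorithms, we keep this stack in the cells whose values have not been drawn yet.

Number the nodes from $1$ to $s$ and let $b=\lceil\log(s+1)\rceil$. A node is *small* if its scope has at most $b$ variables, and *large* otherwise. A sample from a small node can be written by a decision tree of size $O(2^b)=O(s)$.

The machine remembers a pair $(v,q)$, where $v$ is the current node and $q$ is the top of the stack, or $0$ if the stack is empty. It starts from $(\text{root},0)$ and makes the following transitions.

- If $v$ is small, write a sample of $p_v$. Halt if $q=0$. Otherwise read the number $q'$ stored in the first $b$ cells of the scope of $q$, and go to $(q,q')$.
- If $v$ is a large sum node, draw a child $v'$ according to the weights and go to $(v',q)$.
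- If $v$ is a large product node with children $v_1,v_2$ and $v_2$ is small, write a sample of $p_{v_2}$ and go to $(v_1,q)$.
- If $v$ is a large product node and $v_2$ is large, store $q$ in the first $b$ cells of the scope of $v_2$ and go to $(v_1,v_2)$.

The finished cells, the scope of $v$ and the scopes of the pending nodes always partition the tape. A stored number is therefore intact when it is read. The machine chooses one child at each sum node and samples both children of each product node independently, so its output has the required distribution.

Each transition either finishes a cell or replaces $v$ by a child. If the machine also remembers the number of finished cells, its graph is acyclic. There are $O(ns^2)$ remembered triples and each transition takes $O(s)$ nodes. Hence $S'=O(ns^3)$. □

The width in Theorem 2 cannot be lowered. The uniform distribution on vectors of even parity has an ordered machine and a sum-product network of size $O(n)$. For odd $n>1$, it cannot be approximated arbitrarily well by a DBN whose first hidden layer has fewer than $n$ units (Montúfar and Morton, 2012).

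### 3.5 Multiple passes

Gibbs samplers and diffusion samplers rewrite each bit many times, and it may be hard to condition them on a prefix of their output. If a small error is allowed, conditioning is unnecessary, because a rarely visited face can serve as the workspace.

**Theorem 3.** *Let $X_0=0^n$. For $1\le t\le T$, let $X_t$ be the result of running a machine $\mathcal M_t$ of size at most $S$ on the tape $X_{t-1}$. Let $0<\varepsilon<1$, $a=\lceil\log(T/\varepsilon)\rceil$ and $k=\lceil\log S\rceil+1$. Suppose that, for each $t$, there are $a+k$ cells to which $\mathcal M_t$ never writes. Then the distribution of $X_T$ is within total variation $\varepsilon$ of $\mathcal D(n,O(T^2S^2/\varepsilon))$.*

*Proof.* Fix $t$ and list first the $a+k$ cells that $\mathcal M_t$ leaves alone. Some $z\in\{0,1\}^a$ satisfies

$$P(X_{t-1}\in[z])\le 2^{-a}\le\varepsilon/T.$$

For each prefix $u$ of length $a+k$ that does not begin with $z$:

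1. overwrite $u$ by $z0^k$;
2. run inside $[z]$ the program of Lemma 2 for $\mathcal M_t$, with $u$ substituted in its rules;
3. overwrite $z0^k$ by $u$.

A vector that starts outside $[z]$ moves only during the turn of its own prefix, and it is then transformed exactly as by $\mathcal M_t$.

Concatenate these programs for $t=1,\dots,T$. The result can be coupled with $(X_t)$ so that the two agree unless some $X_{t-1}$ lies in the face chosen for step $t$. This has probability at most $\varepsilon$. The number of layers is at most $T2^{a+k}(3S+2)=O(T^2S^2/\varepsilon)$. □

When each machine writes to a bounded number $c$ of cells, the hypothesis on $a+k$ can be dropped. If it fails, then $2^n<2^{a+k+c}$, and a Gray code through the whole cube already meets the bound.

As an application, take an RBM with $m$ hidden units, arbitrary biases, and weights $W_{ij}\in\delta\{-B,\dots,B\}$ for some $\delta>0$. A Gibbs step draws all the hidden units given $x$, then draws one visible unit $x_i$ given them. A machine does this by testing the hidden units one after the other while remembering $\sum_jW_{ij}h_j$, so $S=O(m^2B)$. If $T$ such steps, in a fixed order, come within $\varepsilon$ of the RBM distribution, then $\mathcal D(n,O(T^2m^4B^2/\varepsilon))$ comes within $2\varepsilon$ of it.

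## 4 Discriminative model without spare units

We now consider networks of $L$ layers of $n$ threshold units, each layer reading only the previous one. The network computes $f:\{0,1\}^n\to\{0,1\}$ if the last bit of its last layer is $f(x)$ for every input $x$. After a small shift of the biases, scaling up the parameters gives a sigmoidal network that approximates $f$ arbitrarily well.

Constant functions need one layer. Any other $f$ takes both values on some edge of the cube. Permuting and complementing the input bits only changes the first layer, so we may assume that

$$f(e_0)=0,\qquad f(e_1)=1,\qquad\text{where } e_c=0^{n-1}c.$$

To *classify* an input $x$ will mean to send it to $e_{f(x)}$, where it stays. Overwriting classifies one input per layer, much as in Theorem 6 of Le Roux and Bengio (2010). We add the observation that classified inputs leave an empty face behind them.

### 4.1 Single track

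Running the construction of Theorem 1 backwards doubles the empty region at each stage.

**Theorem 4.** *Let $k\ge1$. Suppose that a deterministic program of $L$ layers on $k+n$ bits, whose last $n$ units are always idle, takes $(0^k,x)$ to $(0^{k-1}f(x),x)$. Then $f$ is computed by a threshold network of width $n$ and depth at most $n2^{k+1}(L+3)$.*

*Proof.* The normalization of $f$ preserves the hypothesis. Let $J=\max(n-k-1,0)$. First classify the inputs in $[0^J]$ one at a time, with at most $2^{k+1}$ layers.

For $j=J-1,\dots,0$, suppose that the inputs in $[0^{j+1}]$ are classified and that the others have not moved. Since $j+2<n$, the face $Z=[0^{j+1}1]$ contains neither $e_0$ nor $e_1$, so it is empty. For each $u=0^j1v$ with $v\in\{0,1\}^{k+1}$:

1. Overwrite $u$ by $0^{j+1}10^k$.
2. Run the given program inside $Z$, with $u$ substituted for the first input bits. A unit whose face is incompatible with $u$ becomes idle.
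3. For $c=0,1$, overwrite all the vectors of $[0^{j+1}10^{k-1}c]$ by $e_c$.

This classifies the inputs in $[u]$, moves no other input, and leaves $Z$ empty. Each of the $J\le n-1$ stages takes $2^{k+1}(L+3)$ layers. Lemma 1 turns them into threshold layers. □

A *branching program* is a machine without writes whose rules are all of the form $\mathbf 1[A>0]$. This includes the usual programs, which test single variables. For such a machine, the program of Lemma 2 satisfies the hypothesis of Theorem 4. Hence **every branching program of size $S$ is computed at width $n$ and depth $O(nS^2)$.**

An AND/OR/NOT formula with $s$ leaves is a branching program of size $s+2$, so it needs $O(ns^2)$ layers. A threshold function of $s$ variables has integer weights of $O(s\log s)$ bits (Muroga, 1971), and sums of integers have circuits of logarithmic depth (Wegener, 1987), so it has a formula of polynomial size. A threshold network with $s\ge n$ units and depth $\Delta$, whatever its width and weights, is therefore computed at width $n$ and depth $s^{O(\Delta)}$.

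With one unit fewer, this fails at every depth. We use the classical fact that there are at most $2^{n^2}$ threshold functions of $n\ge2$ variables (Muroga, 1971).

**Theorem 5.** *For large $n$, some disjunction of at most $2n^4$ conjunctions is not computed by any layered threshold network whose first layer has $n-1$ units.*

*Proof.* Set $f(x)=1$ independently for each $x$, with probability $\theta=n^4/2^n$. A given first layer takes at most $2^{n-1}$ values, so there are $2^{n-2}$ disjoint pairs of inputs that it does not distinguish. The probability that $f$ is constant on each pair is at most

$$\big(1-2\theta(1-\theta)\big)^{2^{n-2}}\le e^{-n^4/4}.$$

There are at most $2^{n^3}$ first layers, so with probability tending to 1 none of them determines $f$. With probability at least $1/2$, $f$ equals 1 on at most $2n^4$ inputs. □

### 4.2 Multiple tracks

We turn to arbitrary functions. A layer is specified by at most $n^3$ bits and a function by $2^n$ bits. To match this count, almost every unit must encode almost $n^2$ bits of the target. We first construct suitable threshold functions, then arrange for a layer to evaluate almost $n$ of them at once.

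We rely on a theorem of Odlyzko (1988). *If $t\le N-10N/\ln N$, the probability that the span of $t$ independent uniform vectors of $\{\pm1\}^N$ contains a vector of $\{\pm1\}^N$, other than these vectors and their opposites, is $O(N^3(3/4)^N)$.* Grouping inputs according to short pieces of the truth table, as we do below, is a classical device of circuit synthesis (Nechiporuk, 1964; Lupanov, 1973).

**Lemma 3.** *There is $M(d)=(1+o(1))2^d/d$ such that, for large $d$ and $\ell\le d-5\log d$, every $\phi:\{0,1\}^d\to\{0,1\}^\ell$ can be written*

$$\phi(y)=\bigoplus_{m\le M(d)}c_m\,\mathbf 1[A_m(y)=0],$$

*where $c_m\in\{0,1\}^\ell$ and the $A_m$ are affine with integer coefficients.*

*Proof.* Call a set of vertices *closed* if its affine hull contains no other vertex. A closed set is the zero set, on the cube, of an integer affine function: take a generic integer combination of the equations of its hull. A single vertex is closed.

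Let $N=d+1$ and $t=\lfloor N-10N/\ln N\rfloor$, so that $t=(1-o(1))d$ and $t\le d$. Map each $y$ to $(1,2y-1)\in\{\pm1\}^N$. Multiplying such vectors by independent signs makes them uniform and does not change their span. By Odlyzko's theorem, at most $\eta2^{dt}$ ordered $t$-tuples of vertices are not closed, where $\eta=O(d^3(3/4)^d)$.

Let $h:\{0,1\}^d\to\{0,1\}^\ell$ have independent coordinates, each a uniformly random polynomial over $\mathbb F_2$ of degree at most $D=\lceil\log d\rceil$. In any nonempty set of at most $2^D$ vertices, some vertex is singled out by fixing at most $D$ coordinates: repeatedly split the set on a coordinate and keep the smaller part. The evaluations at any $2^D$ vertices are therefore linearly independent, and the values of $h$ are uniform and $t$-wise independent.

Give $y$ the color $\phi(y)\oplus h(y)$. The number $N_c$ of vertices of color $c$ has mean $K=2^{d-\ell}\ge d^5$ and variance at most $K$. Call the color *regular* if $|N_c-K|\le K/(2d)$. Order the vertices of each regular color at random and cut the list into $t$-tuples. A vertex is *lost* if it does not end up in a closed tuple. This happens in three ways.

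1. Its color is not regular. For such a color, $N_c\le(2d+1)|N_c-K|\le 6d^2(N_c-K)^2/K$. On average, at most $6d^22^\ell$ vertices are lost this way.
2. It is left over after the cutting. This concerns at most $d2^\ell$ vertices.
3. Its tuple is not closed. A fixed tuple of distinct vertices has a single color with probability $2^{-\ell(t-1)}$. If this color is regular, then $N_c\le2K$ and $N_c-t\ge(1-1/d)K$, so the tuple is produced by the cutting with probability at most
$$\frac{N_c/t}{(N_c-t)^t}\le\frac{8K^{1-t}}{t}.$$
On average, the number of vertices lost this way is at most
$$t\cdot\eta2^{dt}\cdot2^{-\ell(t-1)}\cdot\frac{8K^{1-t}}t=8\eta2^d.$$

Some outcome thus has $O(2^d/d^3)$ lost vertices. Its closed tuples and its lost vertices partition the cube into at most $2^d/t+O(2^d/d^3)$ closed sets, on each of which $\phi\oplus h$ is constant. This gives a representation of $\phi\oplus h$ of the required form.

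Finally, $h$ involves at most $(d+1)^D$ monomials, and $\prod_{i\in I}y_i=\mathbf 1[\sum_{i\in I}y_i-|I|=0]$. Adding these terms gives $\phi$. □

Testing an equality normally takes two threshold units. The next lemma reduces the average cost to $1+o(1)$ units.

**Lemma 4.** *Let $d$ be large, let $d/2\le\ell\le d-5\log d$, and let $a$ be the integer with $d/4<2^a\le d/2$. Any functions $f_1,\dots,f_\ell:\{0,1\}^d\to\{0,1\}$ can be written*

$$f_j(y)=\bigoplus_{m\le M'}\mathbf 1\big[A_m(y)+c_m(j,y_1,\dots,y_a)>0\big], \tag{2}$$

*where $M'=(1+o(1))2^d/d$, the $A_m$ are affine, and the "controls" $c_m$ take values in $\{0,1\}$. At most $2^{\ell+1}$ different controls occur.*

*Proof.* For an integer $A$ and a bit $c$,

$$c\,\mathbf 1[A=0]=\mathbf 1[A+c>0]\oplus\mathbf 1[A>0]. \tag{3}$$

Applying Lemma 3 to $\phi=(f_1,\dots,f_\ell)$, we obtain

$$f_j(y)=g(y)\oplus\bigoplus_{m\le M(d)}\mathbf 1[A_m(y)+c_{m,j}>0],\qquad g(y)=\bigoplus_{m\le M(d)}\mathbf 1[A_m(y)>0].$$

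The function $g$ does not depend on $j$. View it as a map from the last $d-a$ bits of $y$ to $\{0,1\}^{2^a}$, with coordinates indexed by $(y_1,\dots,y_a)$. By Lemma 3 and eq. 3, it is a sum of $2M(d-a)=O(2^d/d^2)$ terms whose controls depend only on $(y_1,\dots,y_a)$. In total there are at most $2^\ell+2^{2^a}\le2^{\ell+1}$ controls. □

To evaluate many terms in one layer, we let different inputs use different units. The cyclic schedule below is modeled on the shifted Gray codes of Le Roux and Bengio (2010).

**Theorem 6.** *The least $L$ such that every function from $\{0,1\}^n$ to $\{0,1\}$ is computed by a threshold network of width $n$ and depth $L$ is $(1+o(1))\,2^n/n^3$.*

*Proof.* Networks of depth $L$ compute at most $2^{n^3L}$ functions, so $L\ge2^n/n^3$.

For the upper bound, let $n$ be large and set

$$\lambda=\lceil\log n\rceil,\qquad r=\lfloor\sqrt n\rfloor,\qquad \beta=r+\lambda+2,\qquad n'=n-7\lambda-1,$$

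$$G=\lfloor n'/\beta\rfloor,\qquad d=n'-\beta,\qquad \ell=d-5\lambda.$$

Each of $Gr$, $d$ and $\ell$ is $(1-o(1))n$.

*The workspace.* Classify the inputs in $[0^{4\lambda}]$ one at a time, with at most $2^n/n^4$ layers. The face $Z=[0^{4\lambda}1]$ is now empty. Write its vectors as

$$(0^{4\lambda}1,\ \gamma,\ \rho,\ j,\ w),$$

where $\gamma$, $\rho$ and $j$ have $\lambda$ bits each and $w$ has $n'$ bits. We use the values $1\le\gamma\le G$, $0\le\rho<r$ and $1\le j\le\ell$, and call the pair $(\gamma,\rho)$ a *track*.

Cut the first $G\beta$ coordinates of $w$ into $G$ blocks. Each block has $r$ result bits, $\lambda$ counter bits, an accumulator and a control bit. A vector on track $(\gamma,\rho)$ uses block $\gamma$ as scratch space and keeps its data $y\in\{0,1\}^d$ in the other coordinates of $w$.

*Loading.* The remaining inputs form at most $2^{n-d}$ faces $[u]$ with $|u|=n-d$. We treat them in batches of $Gr\ell$, giving the faces of a batch distinct triples $(\gamma,\rho,j)$. To load a face, overwrite $u$ by $(0^{4\lambda}1,\gamma,\rho,j,0^\beta)$. If $\gamma\ne1$, then, within the face of $Z$ given by this triple, copy block $\gamma$ into the blank first block and clear block $\gamma$. This takes at most three deterministic sharing layers per face.

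Each track must now evaluate $\ell$ functions $f_j(y)=f(u,y)$, missing faces being given the zero function. Write them as in eq. 2 and sort the terms into runs with the same control. Using zero terms, with $A=-1$, pad every run to a multiple of $r$ and all the tracks to a common length. We get at most $M'/r+2^{\ell+1}$ *rounds* of $r$ terms.

*Controls.* Before a track begins a run, we pause and recompute its control bit. One layer clears it, and one layer sets it for each value of $(j,y_1,\dots,y_a)$ at which the control is 1. This takes at most $n^2$ layers. All the pauses of a batch cost at most $Gr\cdot2^{\ell+1}n^2=O(2^d/n^2)$ layers.

*Rounds.* All the tracks perform a round together. It has three steps.

1. For $\tau=0,\dots,r-1$, one layer makes every track $(\gamma,\rho)$ write the value of its $\tau$-th term into result bit $(\rho+\tau)\bmod r$ of block $\gamma$. Different tracks use different units. The face of such a unit consists of the vectors of its track on which its own bit is 0. Its rule is the term, which is a threshold function of the data and of the control bit. This is therefore a deterministic sharing layer.
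2. Let $\sigma\le r+1<2^\lambda$ be the sum of the accumulator and the result bits. Write the binary digits of $\sigma$ into the counter, starting with the most significant. Each digit is a threshold function of $\sigma$ and of the earlier digits, so this takes $\lambda$ layers.
3. Clear the accumulator and the result bits, copy the lowest digit into the accumulator, and clear the counter. This takes three layers.

Steps 2 and 3 do not depend on $\rho$. In them, a unit of block $\gamma$ acts only on the vectors of $Z$ with that value of $\gamma$, so all the blocks can work in the same layers.

After the last round the accumulator holds $f(u,y)$. Two overwritings per face classify its inputs and leave $Z$ empty. Inputs outside the batch have not moved.

*Counting layers.* A batch costs at most

$$\Big(\frac{M'}r+2^{\ell+1}\Big)(r+\lambda+3)+O\Big(\frac{2^d}{n^2}\Big)+5Gr\ell=(1+o(1))\frac{2^d}n.$$

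There are at most $2^{n-d}/(Gr\ell)+1=(1+o(1))2^{n-d}/n^2$ batches. Together with the first $2^n/n^4$ layers, this gives $(1+o(1))2^n/n^3$. □

The lower bound concerns threshold units. It does not apply to networks that exploit real-valued activations.

## 5 Conclusion

The smallest width at which a DBN is universal already allows it to simulate sum-product networks, hidden Markov models and, up to a chosen error, single-bit Markov chains given by small programs, all at polynomial cost. None of these models can have more than a polynomial advantage over a narrow DBN. For threshold classifiers, the same holds for branching programs and for wide networks of bounded depth, and the worst-case depth is determined up to a factor $1+o(1)$.

These results also locate the power of small narrow DBNs. By Theorem 3, they approximate every distribution produced by a short sequence of stochastic gates, each acting on a bounded number of bits, in a memory of $n$ bits. Conversely, a DBN of depth $L$ started from a fixed vector can be sampled with $O(nL)$ tests and writes in a memory of $2n$ bits.

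Several questions remain. We do not know whether the factor $2^k$ in Theorems 1 and 4 is necessary, or whether the dependence on $1/\varepsilon$ in Theorem 3 can be made logarithmic. The exponents in Theorem 2 have not been optimized. Finally, our comparison with RBMs goes through their Gibbs samplers and leaves open the case of RBMs that mix slowly.
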